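\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\VC}{\operatorname{VC}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Theorem 1}

\begin{document}
\title{Binary Classification with the Sugeno Integral:\\
A Short Proof of the VC Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Abbaszadeh and
H\"ullermeier that the VC dimension of Sugeno classifiers on $m$ features
grows at least as fast as $2^m/\sqrt m$. The idea is to count the criteria
an instance satisfies and to deduct one point if the instance should be
negative. This score is monotone for every choice of labels, so no antichain
argument or case distinction is needed. A standard application of
Chebyshev's inequality then gives the explicit bound $2^m/(4\sqrt m)$ for
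all $m\ge 2$. We also reduce the proof of their second theorem, on
$k$-maxitive approximation, to a termwise comparison.
\end{abstract}

\section{Introduction}

Aggregation functions from multi-criteria decision making provide machine
learning with models that are monotone and easy to interpret. Examples are
classifiers built on the Choquet integral \cite{HF} and on its ordinal
relative, the Sugeno integral \cite{Sugeno,AH}. The flexibility of such a
model class is commonly measured by its VC dimension. For the Sugeno
classifier on $m$ features, Abbaszadeh and H\"ullermeier \cite{AH} proved a
lower bound of order $2^m/\sqrt m$. The corresponding question for the
Choquet integral had been treated by H\"ullermeier and Fallah Tehrani
\cite{HF}.

The proof in \cite{AH} selects a largest antichain, guided by Sperner's
theorem, and builds a capacity from the upward closure of the positive
examples. It evaluates the integral separately on positive and on negative
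examples, with three cases for the latter, and finishes with Stirling's
formula. The underlying fact, that monotone Boolean functions can be
prescribed freely on a middle layer of the cube, is classical
\cite{Gilbert}. Procaccia and Rosenschein \cite{PR} showed that the size of
this layer is exactly the VC dimension of monotone formulas. The shortest
form of the argument known to us is folklore: use the function that is $0$
below the layer, equals the labels on it, and is $1$ above it.

We shatter the same set, but use the fact that a capacity need not be
Boolean. If $\mathcal N$ is the family of negative examples, we take
\[
\mu(A)=\frac{|A|-\mathbb I(A\in\mathcal N)}{m},
\]
where $\mathbb I$ denotes the indicator function. This formula replaces the
upward closure and the definition by cases. Its monotonicity is one chain of
inequalities, which makes no use of the structure of $\mathcal N$, and the
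labels can be read off directly. Making a set function monotone by adding a
multiple of the cardinality is a familiar device, for instance in submodular
optimization, and our estimate of the size of the layer is a textbook
second-moment argument \cite{MV}. Our contribution is only to combine them
for this theorem. The result is considerably shorter than the proof in
\cite{AH}. The gain over the folklore construction, which is already brief,
is modest and lies in removing its remaining cases.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:vc} states the
main theorem, whose complete proof is given in Appendix~\ref{app:proof}.
Section~\ref{sec:red} treats $k$-maxitive approximation, and
Section~\ref{sec:concl} contains concluding remarks.

\section{The Sugeno Integral}\label{sec:def}

Let $[m]=\{1,\dots,m\}$. By a \emph{capacity} we mean a map
$\mu:2^{[m]}\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(A)\le\mu(B)$ whenever
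$A\subseteq B$. We call it \emph{normalized} when, in addition,
$\mu([m])=1$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum.

\subsection{Definition and Values on Binary Vectors}

Given $\vec u\in[0,1]^m$, choose a permutation $\sigma$ with
$u_{\sigma(1)}\le\dots\le u_{\sigma(m)}$ and put
$T_j=\{\sigma(j),\dots,\sigma(m)\}$. The Sugeno integral of $\vec u$ is
\begin{equation}\label{eq:S}
S_\mu(\vec u)=\bigvee_{j=1}^m\big(u_{\sigma(j)}\wedge\mu(T_j)\big).
\end{equation}
For the indicator vector $\vec 1_A$ of a set $A\subseteq[m]$, this gives the
well-known identity
\begin{equation}\label{eq:ext}
S_\mu(\vec 1_A)=\mu(A).
\end{equation}
Indeed, the terms with $u_{\sigma(j)}=0$ vanish, and the others are the
values $\mu(T_j)$ along a decreasing chain of sets that starts with $A$.

\subsection{$k$-maxitive Capacities}

A capacity is \emph{$k$-maxitive} if every set with more than $k$ elements
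has a proper subset of the same capacity. This notion is needed only in
Section~\ref{sec:red}.

\section{The Sugeno Integral as a Binary Classifier}\label{sec:vc}

Instances are elements of $\mathcal X_1\times\dots\times\mathcal X_m$, where
each feature domain $\mathcal X_i$ is totally ordered. As in the proof in
\cite{AH}, each domain contains at least two values, which we denote by
$0<1$. The class $\mathcal H$ of \emph{Sugeno classifiers} consists of the
maps
\begin{equation}\label{eq:h}
h(\vec x)=\mathbb I\Big(S_\mu\big(f_1(x_1),\dots,f_m(x_m)\big)\ge\beta\Big),
\end{equation}
with feature transformations $f_i:\mathcal X_i\to[0,1]$, a capacity $\mu$,
and a threshold $\beta\in[0,1]$. A set of instances is \emph{shattered} if
each of its $0/1$ labelings is the restriction of some $h\in\mathcal H$. The
VC dimension $\VC(\mathcal H)$ is the supremum of the sizes of the finite
shattered sets. We write $W_m=\max_k\binom mk$.

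\begin{theorem}\label{thm:main}
For every $m\ge2$,
\[
\VC(\mathcal H)\;\ge\;W_m\;\ge\;\frac{2^m}{4\sqrt m}.
\]
This remains true if only normalized capacities and nondecreasing feature
transformations are admitted.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The statement contains Theorem~1
of \cite{AH}, which asserts this order of growth with constant factors
ignored. Nothing is lost in the constant either, since the set shattered in
\cite{AH} also has $W_m$ elements. For monotone transformations, the bound
$W_m$ is asymptotically exact (see Appendix~\ref{app:sharp}).

The construction has a simple interpretation. As observed in \cite{AH}, the
capacity $|A|/m$ with threshold $k/m$ yields the $k$-of-$m$ rule, which
accepts an instance if at least $k$ criteria vote for it. An instance with
exactly $k$ votes passes with nothing to spare, so withdrawing one of its
votes reverses the decision. Doing so never violates monotonicity, because a
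set is at least one vote ahead of each of its proper subsets.

\section{Complexity Reduction}\label{sec:red}

The second theorem of \cite{AH} bounds the error made in replacing a
capacity by a $k$-maxitive one. (For the related problem of fitting a
$k$-maxitive capacity to data in the maximum norm, see Baaj \cite{Baaj}.)
For $k\in[m]$ and $\varepsilon\ge0$, let
\[
\mu_k(B)=\bigvee_{A\subseteq B,\ |A|\le k}\mu(A),
\qquad
G_{\mu,\varepsilon}=\{k\in[m]\mid \mu\le\mu_k+\varepsilon\},
\]
where set functions are compared pointwise. Since $\mu_m=\mu$, the set
$G_{\mu,\varepsilon}$ contains $m$.

\begin{theorem}\label{thm:approx}
For every $k\in G_{\mu,\varepsilon}$, and in particular for the least such
$k$, the set function $\mu_k$ is a $k$-maxitive capacity and
\[
0\le S_\mu(\vec u)-S_{\mu_k}(\vec u)\le\varepsilon
\qquad\text{for all }\vec u\in[0,1]^m .
\]
\end{theorem}

\begin{proof}
The function $\mu_k$ is monotone and agrees with $\mu$ on sets of size at
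most $k$. If $|B|>k$, a set $A$ attaining the maximum in $\mu_k(B)$ is a
proper subset of $B$ with $\mu_k(A)=\mu_k(B)$. So $\mu_k$ is a $k$-maxitive
capacity. From $\mu_k\le\mu\le\mu_k+\varepsilon$ we get
\[
u_{\sigma(j)}\wedge\mu_k(T_j)\;\le\;u_{\sigma(j)}\wedge\mu(T_j)
\;\le\;\big(u_{\sigma(j)}\wedge\mu_k(T_j)\big)+\varepsilon .
\]
Taking the maximum over $j$ proves the claim.
\end{proof}

The capacity $\mu_k$, which need not be normalized, is the one used in
\cite{AH}. The case analysis given there is replaced by the standard fact
that minima and maxima are monotone and nonexpansive. The proof applies
verbatim to real vectors and real-valued monotone set functions.

\section{Conclusion}\label{sec:concl}

We have derived the lower bound on the VC dimension of the Sugeno classifier
from two facts: cardinality stays monotone when an arbitrary bit is
subtracted from each of its values, and the cardinality of a random subset
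of $[m]$ has standard deviation $\sqrt m/2$. The argument extends in two
directions.
\begin{itemize}
\item It uses the integral only through \eqref{eq:ext}. It therefore gives
the same bound for the Choquet integral and for any other integral that
extends its capacity.
\item The capacity \eqref{eq:mu} below is monotone and normalized for
\emph{any} family $\mathcal N$ of nonempty proper subsets of $[m]$,
comparable or not. Giving each $\vec 1_A$ its own threshold $|A|/m$ thus
shows that the functions $S_\mu$, with $\mu$ normalized, have
pseudo-dimension at least $2^m-2$.
\end{itemize}

\appendix

\section{Lower Bound on the VC Dimension}\label{app:proof}

\begin{restated}
For every $m\ge2$, we have $\VC(\mathcal H)\ge W_m\ge 2^m/(4\sqrt m)$, even
if only normalized capacities and nondecreasing feature transformations are
admitted.
\end{restated}

\begin{proof}
Choose $k$ with $\binom mk=W_m$; then $0<k<m$, as $m\ge2$. Let $\beta=k/m$
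and $f_i(x)=\mathbb I(x\ge1)$, so that binary instances are left unchanged.
Given any family $\mathcal N$ of $k$-subsets of $[m]$, put
\begin{equation}\label{eq:mu}
\mu(A)=\frac{|A|-\mathbb I(A\in\mathcal N)}{m}\qquad(A\subseteq[m]).
\end{equation}
This is a normalized capacity: $\mu(\emptyset)=0$, $\mu([m])=1$, and
$A\subsetneq B$ implies
\[
m\,\mu(A)\le|A|\le|B|-1\le m\,\mu(B).
\]
For $|A|=k$, identity \eqref{eq:ext} gives
$h(\vec 1_A)=\mathbb I(\mu(A)\ge k/m)=\mathbb I(A\notin\mathcal N)$. Hence
the $W_m$ instances $\vec 1_A$ with $|A|=k$ are shattered.

The size $X$ of a uniformly random subset of $[m]$ is a sum of $m$
independent fair bits, so it has mean $m/2$ and variance $m/4$. It takes
each value with probability at most $W_m/2^m$, and at most
$2\sqrt m+1\le3\sqrt m$ integers lie within distance $\sqrt m$ of $m/2$. By
Chebyshev's inequality,
\[
\frac34\;\le\;\Pr\Big(\big|X-\tfrac m2\big|<\sqrt m\Big)
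\;\le\;3\sqrt m\,\frac{W_m}{2^m},
\]
that is, $W_m\ge2^m/(4\sqrt m)$.
\end{proof}

\section{Sharpness of the Bound}\label{app:sharp}

This appendix is not used in the proofs above. It shows that the order
$2^m/\sqrt m$ is correct, and that a constant factor less than $1$ is
unavoidable, when the transformations are monotone, as they are in the
learning method of \cite{AH}. We use Kleitman's theorem \cite{Kleitman}: the
number $M_m$ of monotone Boolean functions of $m$ variables satisfies
$\log_2M_m=(1+o(1))W_m$.

\begin{proposition}
If each $f_i$ is required to be nondecreasing or nonincreasing, then
$\VC(\mathcal H)=(1+o(1))W_m=\big(\sqrt{2/\pi}+o(1)\big)\,2^m/\sqrt m$.
\end{proposition}

\begin{proof}
By \eqref{eq:S}, we have $S_\mu(\vec u)\ge\beta$ if and only if
$\mu(\{i\mid u_i\ge\beta\})\ge\beta$. So each classifier \eqref{eq:h} is a
monotone Boolean function of the $m$ tests $f_i(x_i)\ge\beta$. On $n\ge1$
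given instances, sorted by their $i$th feature, the $i$th test selects an
initial or a final segment, which leaves at most $2n$ possibilities. If the
instances are shattered, then $2^n\le(2n)^mM_m$, that is,
\[
n\le\log_2M_m+m\log_2(2n).
\]
Since $\log_2M_m\le2^m$, this fails for $n=2^{m+1}$ when $m\ge6$. Subsets of
shattered sets are shattered, so for such $m$ we have
$\VC(\mathcal H)<2^{m+1}$, and the same inequality yields
$\VC(\mathcal H)\le\log_2M_m+m(m+2)$. Kleitman's theorem and
Theorem~\ref{thm:main} give the first equality. The second is Stirling's
formula.
\end{proof}

\end{document}
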